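# Keeping the Whole Pareto Front in Multi-Objective Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-objective generalized linear bandits with a fixed finite arm set, $d\ge2$ features, $m$ objectives, bounded rewards, and known links whose slopes lie in $[\kappa,L]$. Lu et al. (2019) proved a Pareto regret bound of $\tilde O(r\,d\sqrt T)$, where $r=L/\kappa$, for a learner that samples from an approximate Pareto front. We give an algorithm whose approximate front contains every Pareto optimal arm with high probability, and whose regret is
$$\tilde O\Big(\min\big\{r,\ m^{\frac2{d+3}}r^{\frac{d-1}{d+3}}\big\}\,d\sqrt T\Big),$$
even if each round is charged the largest gap in the approximate front. For $d\ge3$, $\kappa>0$ and large $T$, under a mild scale condition, no learner that keeps the whole front can improve this stronger guarantee by more than logarithmic factors in the worst case over links. Run on one objective, the algorithm attains the minimax rate of ordinary Pareto regret up to logarithms. For the logit model in fixed dimension, it has a regret bound polylogarithmic in $1/\kappa$. The algorithm is not computationally efficient.

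## 1 Introduction

In multi-objective bandits, a learner plays one arm per round and observes a vector of rewards. Arms are compared in the Pareto order, and the learner has two aims. It should avoid arms far from the Pareto front, which is measured by the Pareto regret. It should also keep serving all the optimal trade-offs, which is called fairness [Drugan and Nowé, 2013].

Lu et al. [2019] introduced the generalized linear version of this problem, in which
$$\mathbb E[y^i\mid x]=\mu_i(\theta_i^\top x),\qquad i=1,\dots,m .$$
Their algorithm, MOGLB-UCB, samples from an approximate front. Their main theorem bounds its Pareto regret by $\tilde O((L/\kappa)\,d\sqrt T)$. The factor $L/\kappa$ can be very large, and the bound is vacuous when $\kappa=0$. Moreover, the approximate front need not contain the true one, since an optimal arm is left out whenever another arm's upper confidence bounds dominate its own.

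Later work addresses these limitations only in part. The Pareto regret is at most the regret on any one objective [Xu and Klabjan, 2023], and for self-concordant links $1/\kappa$ can be moved to an additive term [Faury et al., 2020; Lee et al., 2024]. This route gives up the front. For general links, the published bounds we know of are still linear in $L/\kappa$.

We develop an algorithm, MOGLB-DE, that combines experimental design with elimination and never discards an optimal arm, with high probability. We analyze its *front regret*, which charges each round the largest gap in the approximate front and so upper bounds the Pareto regret. With $r=L/\kappa$, the worst-case coefficients of $d\sqrt T$ are as follows, up to logarithms.

| Learner and criterion | Upper bound | Lower bound |
|---|---|---|
| MOGLB-UCB, Pareto regret | $r$ [Lu et al., 2019] | |
| Any learner, Pareto regret | $r^{\frac{d-1}{d+3}}$ | $r^{\frac{d-1}{d+3}}$ |
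| Front-preserving, front regret | $r\min\{1,m/r^2\}^{\frac2{d+3}}$ | $r\min\{1,m/r^2\}^{\frac2{d+3}}$ |
| Fair, Pareto regret | $r\min\{1,m/r^2\}^{\frac2{d+3}}$ | $r\min\{1,m/r^2\}^{\frac2{d+2}}$ |

The lower bounds are for large $T$ and $0<\kappa D\le R/4$, where $D$ bounds the coefficients and $R$ the rewards. The last two also need $d\ge3$.

Our main result is the third row. Keeping the front has a polynomial price in the number of objectives, and the dependence on $L/\kappa$ is sublinear until $m$ reaches $(L/\kappa)^2$. The improvement is largest in low dimension. When $d\ge\log r$, all entries agree up to constants, so the factor $L/\kappa$ is then necessary. A gap remains in the last row.

## 2 Related Work

In this section, we review generalized linear bandits, multi-objective bandits, and the sources of our techniques.

### 2.1 Generalized Linear Bandits

Filippi et al. [2010] and Jun et al. [2017] obtained $\tilde O((L/\kappa)d\sqrt T)$ regret for general links. The eluder dimension gives the same dependence [Russo and Van Roy, 2013; Li et al., 2022]. Zheng et al. [2026] allow heavy tails and nondifferentiable links, with a bound linear in $L/\kappa$. They handle vanishing slopes under a polynomial growth condition.

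Bounded exponential families are self-concordant [Sawarni et al., 2024]. For them, the best bounds we know on arbitrary arm sets have the form $\tilde O(d\sqrt{\sigma^2T}+d^2/\kappa)$, where $\sigma^2$ is the variance of the best arm [Abeille et al., 2021; Lee et al., 2024; Zhang et al., 2025]; see also Bakhtiari et al. [2025]. Theorem 5 improves the additive term in low dimension.

### 2.2 Multi-Objective Bandits

Drugan and Nowé [2013] defined the Pareto regret, and Guan and Xu [2026] compared it with single-objective regret. Xu [2026] studied balanced sampling of the front with unstructured arms. Auer et al. [2016] asked for a set containing all optimal arms and only nearly optimal ones, and Kim et al. [2023] treated the linear case. Front regret is a cumulative form of that requirement, and our elimination rule is of the same kind.

### 2.3 Techniques

The tempered posterior and its Hellinger bound follow Zhang [2006; 2022], with the volume argument of Blum and Kalai [1999]. Our design step is a variant of the estimation-to-decisions method, and Lemma 2 adapts its decoupling argument based on disagreement coefficients [Foster et al., 2021]. Lemma 3 is the approximation theorem of Dudley [1974] and Bronshtein and Ivanov [1975]. Hiding a good arm in a spherical cap is a known source of hardness [Dong et al., 2019; Foster et al., 2021; Rajaraman et al., 2024]. The new ingredients are the envelope bound of Lemma 4 and the multi-objective construction in Theorem 4.

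## 3 Learning the Whole Front

We give the notation and the model, then the algorithm, and finally its guarantees.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathcal B_D$ for the centered ball of radius $D$, and $S^+$ for the pseudoinverse of $S$. For laws with densities $f,f'$, let $H^2=\int(\sqrt f-\sqrt{f'})^2$. For a distribution $p$ on arms, let $\|F\|_p^2=\mathbb E_{x\sim p}F(x)^2$. The letters $c,C$ denote positive absolute constants, which may change between lines.

### 3.2 Learning Model

#### Problem Formulation

In round $t\le T$, the learner plays $x_t\in\mathcal X$ and observes $y_t\in\mathbb R^m$. Given the past and $x_t$, the mean of $y_t^i$ is $\mu_i(\theta_i^\top x_t)$. The objectives may be dependent. The learner knows $T$, $\mathcal X$, the links and the constants below, but not $\theta_1,\dots,\theta_m$.

**Assumption 1.** $\theta_i\in\mathcal B_D$ for all $i$.

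**Assumption 2.** $\mathcal X$ is a finite subset of the unit ball of $\mathbb R^d$, and $d\ge2$.

**Assumption 3.** Each $\mu_i$ maps $[-D,D]$ to $[-R,R]$. For some $0\le\kappa\le L$ and all $z\le z'$,
$$\kappa(z'-z)\le\mu_i(z')-\mu_i(z)\le L(z'-z).$$

**Assumption 4.** $|y_t^i|\le R$ almost surely.

These are the numbered assumptions of Lu et al., with their two range bounds merged into $R$, differentiability dropped, and $\kappa=0$ allowed. No upper bound below depends on $|\mathcal X|$.

Lu et al. introduce their model as an exponential family, but their regret proof needs only the conditional mean. We use the exponential family in Theorem 5 alone.

**Assumption 5 (Theorem 5 only).** Given the past and $x_t$, the reward $y_t^i$ has density $\exp((yz-g_i(z))/\tau_i)$, at $z=\theta_i^\top x_t$, with respect to a known finite measure on $[-R,R]$. The function $g_i$ and the number $\tau_i>0$ are known, and $\mu_i=g_i'$.

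#### Performance Metric

Write $\mu_x^i=\mu_i(\theta_i^\top x)$. An arm dominates $x$ if its mean is at least as large in every objective and larger in one. The Pareto front $\mathcal O^*$ is the set of undominated arms.

**Definition 1 (Pareto suboptimality gap).** $\Delta x=\max_{x'\in\mathcal X}\min_{i\in[m]}(\mu_{x'}^i-\mu_x^i)$.

This equals the infimum of the $\epsilon\ge0$ for which $\mu_x+\epsilon$ is undominated, which is the definition of Lu et al. In each round, the learner announces an approximate front $\mathcal O_t$ and plays an arm from it.

**Definition 2 (Pareto regret and front regret).**
$$PR(T)=\sum_{t=1}^T\Delta x_t,\qquad FR(T)=\sum_{t=1}^T\max_{x\in\mathcal O_t}\Delta x\ \ge\ PR(T).$$

**Definition 3 (Front preservation and fairness).** A learner is *front-preserving* if, on every instance, with probability at least $3/4$, $\mathcal O^*\subseteq\mathcal O_t$ for all $t\le T$. It is *fair* if it also plays each arm of $\mathcal O_t$ with conditional probability at least $1/(2|\mathcal O_t|)$.

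Fairness in this sense guarantees each optimal arm a share of the plays. It does not make the shares equal.

### 3.3 Algorithm

MOGLB-DE first converts each reward to an observation $\tilde y_t^i$ with the same mean. The law of this observation is $P_{i,\theta_i^\top x_t}$ for a known family $P_{i,z}$ with densities $f_{i,z}$. There are two modes.

- **General mode.** Set $\tilde y_t^i=2R$ with probability $\frac12+\frac{y_t^i}{4R}$, and $\tilde y_t^i=-2R$ otherwise. Then $f_{i,z}(\pm2R)=\frac12\pm\frac{\mu_i(z)}{4R}\ge\frac14$. Put $G=L/R$.
- **Exponential-family mode.** Under Assumption 5, set $\tilde y_t^i=y_t^i$ and $G=2R/\min_i\tau_i$.

In both modes, $\log f_{i,z}$ is $G$-Lipschitz in $z$. For $\delta\in(0,1)$, define
$$\beta=2d\log(1+GDT/d)+2d+2\log(m/\delta).$$

Let $\pi_{t,i}$ be the distribution on $\mathcal B_D$ with density proportional to $\prod_{s<t}f_{i,\theta^\top x_s}(\tilde y_s^i)^{1/2}$. It gives predictions and divergences
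$$\hat\mu_{t,x}^i=\int\mu_i(\theta'^\top x)\,\pi_{t,i}(d\theta'),\qquad J_{t,i}(\theta,x)=\int H^2(P_{i,\theta^\top x},P_{i,\theta'^\top x})\,\pi_{t,i}(d\theta').$$
We write $J_{t,i}(\theta,p)=\mathbb E_{x\sim p}J_{t,i}(\theta,x)$.

Phase $k$ has accuracy $\varepsilon_k=2^{-k}R$, active arms $\mathcal A_k$, and confidence sets $\mathcal C_{k,i}$. In a round $t$ of this phase, let
$$\mathrm{err}_{t,i}(\theta)=\max_{x\in\mathcal A_k}|\mu_i(\theta^\top x)-\hat\mu^i_{t,x}|.$$
The learner seeks a distribution under which every parameter with a large error also has a large divergence. It chooses $(a_t,p_t)$ to maximize $a\in[0,1]$, over distributions $p$ on $\mathcal A_k$, subject to
$$a\Big(\frac{\mathrm{err}_{t,i}(\theta)}{\varepsilon_k}-\frac12\Big)\le J_{t,i}(\theta,p)\qquad\forall i\in[m],\ \theta\in\mathcal C_{k,i}.\tag{1}$$
The feasible set is compact and contains the points with $a=0$, so a maximizer exists.

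> **Algorithm 1: MOGLB-DE**
>
> Set $\mathcal A_1=\mathcal X$ and $\mathcal C_{1,i}=\mathcal B_D$. For $k=1,2,\dots$, until $T$ rounds have been played:
>
> 1. In each round, announce $\mathcal O_t=\mathcal A_k$, solve (1), and draw $x_t$ from $q_t=\frac12p_t+\frac12\mathrm{Unif}(\mathcal A_k)$.
> 2. End the phase as soon as its weights satisfy $\sum_ta_t\ge4\beta$.
> 3. Compute $\bar\mu^i_{k,x}=\sum_ta_t\hat\mu^i_{t,x}\big/\sum_ta_t$ over the rounds of the phase.
> 4. Set $\mathcal C_{k+1,i}=\{\theta\in\mathcal B_D:|\mu_i(\theta^\top x)-\bar\mu^i_{k,x}|\le\varepsilon_k\ \ \forall x\in\mathcal A_k\}$.
> 5. Set $\mathcal A_{k+1}=\{x\in\mathcal A_k:\max_{x'\in\mathcal A_k}\min_i(\bar\mu^i_{k,x'}-\bar\mu^i_{k,x})\le2\varepsilon_k\}$.

The algorithm does not use $\kappa$. It needs $d$-dimensional integrals and a semi-infinite linear program, and we make no claim about its running time.

### 3.4 Theoretical Guarantees

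Assumptions 1–4 hold throughout. We first show that the confidence sets are valid and that the front is kept.

**Theorem 1.** In either mode, with probability at least $1-\delta$, every phase $k$ that starts satisfies
$$\theta_i\in\mathcal C_{k,i}\ \ \forall i,\qquad\mathcal O^*\subseteq\mathcal A_k,\qquad\max_{x\in\mathcal A_k}\Delta x\le8\varepsilon_k .$$
In particular, MOGLB-DE is fair for $\delta\le1/4$.

To state the regret bound, define, with $L/0=\infty$,
$$r=\max\Big\{1,\ \min\Big\{\frac L\kappa,\ \frac{LD\sqrt T}{dR}\Big\}\Big\},\qquad\Gamma_m=r\min\Big\{1,\frac m{r^2}\Big\}^{\frac2{d+3}}.$$
Thus $r\le L/\kappa$, with equality for $\kappa>0$ and large $T$, and $\Gamma_1=r^{\frac{d-1}{d+3}}$.

**Theorem 2.** In general mode, on the event of Theorem 1,
$$PR(T)\le FR(T)\le C\,R\,\Gamma_m\sqrt{d\beta T}=\tilde O\big(R\,\Gamma_m\,d\sqrt T\big).$$

**Remark.** Theorem 2 replaces the factor $L/\kappa$ in the bound of Lu et al. by $\Gamma_m\le L/\kappa$, and their $\log T$ by $\sqrt{\log T}$. For fixed $m$, the exponent of $L/\kappa$ drops from $1$ to $1/5$ at $d=2$ and to $1/2$ at $d=5$. For $\kappa=0$ and fixed $m$ and $d$, the regret is $\tilde O(T^{\frac{d+1}{d+3}})$.

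Deleting objectives can only increase $\Delta x$. Running the algorithm on one objective therefore gives $PR(T)=\tilde O(R\,\Gamma_1d\sqrt T)$ for every $m$, without front preservation. The next theorem shows that this rate is optimal.

**Theorem 3.** Let $\kappa D\le R/4$ and $T\ge(dR/(LD))^2$. For every $m$ and every learner, some instance with continuously differentiable links has
$$\mathbb E\,PR(T)\ge c\,R\min\{T,\ \Gamma_1d\sqrt T\}.$$

We then show that keeping the front makes a polynomial dependence on $m$ necessary.

**Theorem 4.** Let $d\ge3$, $m\ge2$ and $0<\kappa D\le R/4$. For all $T\ge T_0(d,m,L,\kappa,D,R)$, the following hold on instances with continuously differentiable links.

(a) Every front-preserving learner has an instance with $\mathbb E\,FR(T)\ge c\,R\,\Gamma_m\sqrt T$.

(b) Every fair learner has an instance with $\mathbb E\,PR(T)\ge c\,R\,r\min\{1,m/r^2\}^{\frac2{d+2}}\sqrt T$.

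**Corollary 1.** Let $d\ge3$, $m\ge1$ and $0<\kappa D\le R/4$. For all sufficiently large $T$, the minimax expected front regret of front-preserving learners lies between
$$\frac{c\,R\,\Gamma_m\,d\sqrt T}{\log(er)}\qquad\text{and}\qquad C\,R\,\Gamma_m\,d\sqrt{T\log T}.$$

*Proof.* The upper bound is Theorem 2 with $\delta=1/T$. If $m=1$ or $d\ge\log r$, then $\Gamma_m\le e^4\Gamma_1$, and Theorem 3 gives the lower bound. Otherwise $d<\log r$, and Theorem 4(a) gives it. ∎

The same argument, using Theorem 4(b), gives the last row of the table.

These lower bounds are worst-case over links. Exponential families admit a better guarantee. Let $\sigma^2=\sum_i\max_x\mathrm{Var}(y^i\mid x)$ if $m\ge2$, and let $\sigma^2$ be the variance of the best arm if $m=1$.

**Theorem 5.** Under Assumption 5, in exponential-family mode, on the event of Theorem 1,
$$FR(T)\le C\sqrt{d\beta\sigma^2T}+C\,mR\beta\,(d+\Lambda)\log^2(2T),$$
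where
$$\Lambda=\min\Big\{\big(C(1+GD/d)\big)^{\frac{d-1}2},\ \ d\big(RG/\kappa+G^2D^2\big)\Big\}.$$

**Remark.** In the logit model, $G=2$ and $1/\kappa\asymp e^D$. Run on one objective, the algorithm has Pareto regret $\tilde O(d\sqrt{\sigma^2T}+d^2+d\Lambda)$. This recovers the known $\tilde O(d\sqrt{\sigma^2T}+d^2/\kappa)$. For fixed $d$, it replaces $1/\kappa$ by $(\log(1/\kappa))^{(d-1)/2}$ on every finite arm set.

## 4 Analysis

In this section, we prove the five theorems in order.

### 4.1 Proof of Theorem 1

We begin with the estimation error.

**Lemma 1.** With probability at least $1-\delta$, $\sum_{t\le T}J_{t,i}(\theta_i,q_t)\le\beta$ for all $i$.

*Proof.* Fix $i$, and let
$$Z_t=\int\prod_{s\le t}\Big(\frac{f_{i,\theta^\top x_s}(\tilde y^i_s)}{f_{i,\theta_i^\top x_s}(\tilde y^i_s)}\Big)^{1/2}\pi_{1,i}(d\theta).$$
Given the past, $Z_t/Z_{t-1}$ has mean $1-\frac12J_{t,i}(\theta_i,q_t)$. Hence $Z_T\exp(\frac12\sum_tJ_{t,i}(\theta_i,q_t))$ has mean at most one. By Markov's inequality, it exceeds $m/\delta$ with probability at most $\delta/m$.

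Let $\gamma=(1+GDT/d)^{-1}$. The set $(1-\gamma)\theta_i+\gamma\mathcal B_D$ has prior mass $\gamma^d$ and lies within $2D\gamma$ of $\theta_i$. So $Z_T\ge\gamma^de^{-GDT\gamma}\ge\gamma^de^{-d}$. Take logarithms and a union bound over $i$. ∎

We work on this event and use induction on $k$, showing also that $\mathcal A_k$ contains every arm of zero gap. The case $k=1$ is immediate.

Suppose phase $k$ is completed. Since $q_t\ge p_t/2$, summing (1) at $\theta=\theta_i$ over the phase gives
$$\sum_ta_t\Big(\frac{\mathrm{err}_{t,i}(\theta_i)}{\varepsilon_k}-\frac12\Big)\le2\beta\le\frac12\sum_ta_t .$$
Therefore $|\bar\mu^i_{k,x}-\mu^i_x|\le\varepsilon_k$ for all $i$ and all $x\in\mathcal A_k$. It follows that $\theta_i\in\mathcal C_{k+1,i}$ and that no arm of zero gap is removed.

Now take $x\in\mathcal A_{k+1}$, and let $x'$ attain the maximum in $\Delta x$. Then $\Delta x'=0$, because an arm better than $x'$ in every objective would give a larger value. Hence $x'\in\mathcal A_k$, and $\Delta x\le2\varepsilon_k+2\varepsilon_k=8\varepsilon_{k+1}$. ∎

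The induction also shows that
$$|\mu_i(\theta^\top x)-\mu^i_x|\le4\varepsilon_k\qquad\forall\theta\in\mathcal C_{k,i},\ x\in\mathcal A_k.\tag{2}$$

### 4.2 Proof of Theorem 2

It remains to bound the phase lengths. Fix a round of phase $k$ and drop the index $t$. For a distribution $p$ on $\mathcal A_k$ and $\eta>0$, define
$$V_i=\{\theta\in\mathcal C_{k,i}:J_i(\theta,p)\le\eta\},\qquad W_{p,\eta}(x)=\max_i\max_{\theta\in V_i}|\mu_i(\theta^\top x)-\hat\mu^i_x|.$$
The sets $V_i$ are compact, and empty ones are ignored. The following lemma holds in both modes.

**Lemma 2.** Let $\lambda_j=2^{j-1}\varepsilon_k$ for $0\le j\le k+2$. Suppose that $\eta_j>0$ satisfy $p(W_{p,\eta_j}\ge\lambda_j)\le\frac12$ for every $p$ and $j$. Then $1/a_t\le\max\{1,B\}$, where $B=\sum_j2^{j+1}/\eta_j$.

*Proof.* Let $\mathcal U_j$ be the set of pairs $(i,\theta)$ with $\theta\in\mathcal C_{k,i}$ and $\mathrm{err}_i(\theta)\ge\lambda_j$. Assign to each pair an arm that attains its error.

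Let $\nu$ be a finitely supported distribution on $\mathcal U_j$, and let $p$ be the law of the assigned arm. If a pair has $J_i(\theta,p)\le\eta_j$, its arm has $W_{p,\eta_j}\ge\lambda_j$. Such pairs therefore have $\nu$-mass at most $\frac12$, and $\mathbb E_\nu J_i(\theta,p)\ge\eta_j/2$.

Apply the minimax theorem to finite subsets of $\mathcal U_j$, and use compactness of the simplex. This gives one distribution $p^{(j)}$ with $J_i(\theta,p^{(j)})\ge\eta_j/2$ on all of $\mathcal U_j$.

Set $p=\sum_j\frac{2^{j+1}}{B\eta_j}p^{(j)}$. If $\mathrm{err}_i(\theta)<\lambda_0$, then (1) is trivial. Otherwise $\mathrm{err}_i(\theta)\in[\lambda_j,2\lambda_j)$ for some $j$, since errors are at most $2R=\lambda_{k+2}$. Then
$$\mathrm{err}_i(\theta)/\varepsilon_k-\tfrac12\le2^j\le B\,J_i(\theta,p).$$
So $(\min\{1,1/B\},p)$ is feasible. ∎

If $1/a_t\le B_k$ throughout phase $k$, the phase has at most $4\beta B_k+1\le5\beta B_k$ rounds. By Theorem 1, for every $\varepsilon_*>0$,
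$$FR(T)\le8\varepsilon_*T+40\beta\sum_{k:\,\varepsilon_k>\varepsilon_*}\varepsilon_kB_k.\tag{3}$$

To bound $W_{p,\eta}$, we use the following classical fact, whose proof we include to control the constant.

**Lemma 3.** Let $V\subseteq\mathcal B_1$ be nonempty and compact, and let $h\in(0,1]$. There is $N\subseteq V$ with $|N|\le(36^2/h)^{(d-1)/2}$ such that
$$\max_{v\in V}v^\top x\le\max_{v\in N}v^\top x+h\|x\|\qquad\forall x\in\mathbb R^d.$$

*Proof.* Let $Y$ be a maximal $2\sqrt h$-separated subset of the sphere of radius 2. Comparing volumes within a shell gives
$$|Y|\le(2/\sqrt h+1)^d-(2/\sqrt h-1)^d\le2d(3/\sqrt h)^{d-1}.$$
Project $Y$ onto the convex hull of $V$. By Carathéodory's theorem, each projection is a convex combination of at most $d+1$ points of $V$. Let $N$ collect these points. The size bound follows from $2d(d+1)\le12^{d-1}$.

Let $\|x\|=1$, and let $v$ maximize $v^\top x$ on $V$. Choose $s\ge1$ such that $y=v+sx$ has norm 2. Choose $y'\in Y$ within $2\sqrt h$ of $y$, and let $v'$ be its projection. Since $(y'-v')^\top(v-v')\le0$,
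$$s\,x^\top(v-v')\le(y-y')^\top(v-v')-\|v-v'\|^2\le\tfrac14\|y-y'\|^2\le h .$$
Finally, $v'^\top x\le\max_{u\in N}u^\top x$. ∎

The next lemma is the key step. Each objective needs its own approximating set, but all objectives share one remainder term.

**Lemma 4.** In general mode, if $\eta\ge d/T$, then $\|W_{p,\eta}\|_p\le1297\,\Gamma_m\sqrt d\,\zeta$, where $\zeta=4R\sqrt\eta$.

*Proof.* The means of two laws on $\{\pm2R\}$ differ by at most $4RH$. Hence every $\theta\in V_i$ satisfies
$$\mathbb E_{x\sim p}\int\big(\mu_i(\theta^\top x)-\mu_i(\theta'^\top x)\big)^2\pi_i(d\theta')\le\zeta^2.\tag{4}$$

We choose a symmetric matrix $S$ that does not depend on $i$. If $r\ge L/\kappa$, let $S=\kappa(\mathbb E_pxx^\top)^{1/2}/\zeta$. Otherwise $r\ge LD\sqrt T/(dR)$, and we let $S=I/(2D)$. Put $\varphi(x)=L\|S^+x\|$. In both cases, for $x$ in the support of $p$, $u\in\mathbb R^d$ and $\theta\in V_i$,
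$$u^\top x=(Su)^\top S^+x,\qquad\int\|S(\theta-\theta')\|\,\pi_i(d\theta')\le1,\qquad\|\varphi\|_p\le r\sqrt d\,\zeta.\tag{5}$$
In the first case, this follows from (4), the lower slope bound, and $\mathbb E_p\,x^\top(\mathbb E_pxx^\top)^+x\le d$. In the second, it follows from $\varphi\le2LD$ and $\zeta\ge4R\sqrt{d/T}$.

By (5) and the Lipschitz property, $W_{p,\eta}\le\varphi$ on the support of $p$. Let $h=36^2(m/r^2)^{2/(d+3)}$. If $h>1$, then $r\le1296\,\Gamma_m$ and we are done.

Suppose $h\le1$, and let $\bar\theta_i$ be the mean of $\pi_i$. By (5), $S(V_i-\bar\theta_i)\subseteq\mathcal B_1$. Apply Lemma 3 to this set, and take preimages $N_i\subseteq V_i$ of the resulting points. For each $\theta\in V_i$ and each $x$ in the support, there are $\theta^-,\theta^+\in N_i$ with
$$(\theta^-)^\top x-h\|S^+x\|\le\theta^\top x\le(\theta^+)^\top x+h\|S^+x\|.$$
Since $\mu_i$ is nondecreasing and $L$-Lipschitz,
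$$W_{p,\eta}(x)\le\max_i\max_{\theta\in N_i}|\mu_i(\theta^\top x)-\hat\mu^i_x|+h\varphi(x).$$
Each function inside the maximum has norm at most $\zeta$, by (4) and Jensen's inequality. There are at most $m(36^2/h)^{(d-1)/2}=\Gamma_m^2$ of them. Thus
$$\|W_{p,\eta}\|_p\le\Gamma_m\zeta+hr\sqrt d\,\zeta,$$
and $hr=1296\,\Gamma_m$. ∎

We are now ready to prove the theorem. Let $A=32\cdot1297^2\,d\,\Gamma_m^2R^2$ and $\varepsilon_*=2\sqrt{A\beta/T}$. In a phase with $\varepsilon_k>\varepsilon_*$, take $\eta_j=\lambda_j^2/A$, which is at least $\beta/T\ge d/T$.

Lemma 4 and Markov's inequality verify the hypothesis of Lemma 2, so we may take $B_k=16A/\varepsilon_k^2$. Since $\sum_{\varepsilon_k>\varepsilon_*}1/\varepsilon_k\le2/\varepsilon_*$, inequality (3) gives
$$FR(T)\le8\varepsilon_*T+1280\,\beta A/\varepsilon_*=656\sqrt{A\beta T}.\qquad∎$$

### 4.3 Proof of Theorem 3

In both lower bounds, rewards take the values $\pm R$ and have means in $[-R/2,R/2]$. For two such laws with means $a,a'$, the $\chi^2$ bound gives
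$$\mathrm{KL}\le\tfrac43(a-a')^2/R^2.\tag{6}$$

**Construction.** All $m$ reward coordinates are identical, so the Pareto regret is the ordinary regret. Put
$$\rho=\min\Big\{D,\frac{dR}{\kappa\sqrt T}\Big\},\qquad h=\frac{e^{-52}}2\min\Big\{r^{-\frac4{d+3}},\frac{\sqrt T}{rd}\Big\},\qquad g=\frac{L\rho h}{2R}.$$
Since $L\rho=rdR/\sqrt T$, we have $g=\frac{e^{-52}}4\min\{\Gamma_1d/\sqrt T,\,1\}$.

Lift a maximal $\sqrt{2h}$-separated subset of the unit ball of $\mathbb R^{d-1}$ to the upper unit hemisphere of $\mathbb R^d$. This gives a set $\mathcal X$ of $K\ge(2h)^{-(d-1)/2}$ arms with pairwise inner products at most $1-h$.

The link is $\mu(z)=\kappa z+\psi(z)$. Here $\psi$ is continuously differentiable, has slope in $[0,L-\kappa]$, vanishes below $\rho(1-h)$, and equals $b=(L-\kappa)\rho h/2\le Rg$ above $\rho$. In instance $u\in\mathcal X$, the coefficient is $\rho u$. Every arm other than $u$ then has gap at least $b+\kappa\rho h\ge Rg$. Let $\mathbb P_u$ be the law of the history.

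**The linear part carries little information.** For $v\in\mathbb R^d$, let $\mathbb Q_v$ be the law of the history when the mean reward is $\kappa\rho\,v^\top x$, clipped to $[-R/2,R/2]$. Let $\bar{\mathbb Q}$ be the mixture of $\mathbb Q_v$ over $v\sim\mathcal N(0,I/d)$. Changing the mixing law to $\mathcal N(u,I/d)$ and applying Jensen's inequality gives
$$\mathrm{KL}(\mathbb Q_u\|\bar{\mathbb Q})\le\frac d2+\mathbb E_{v\sim\mathcal N(u,I/d)}\mathrm{KL}(\mathbb Q_u\|\mathbb Q_v)\le\frac d2+\frac43\cdot\frac{T\kappa^2\rho^2}{R^2d}\le2d .$$

Let $n=\lceil\min\{T/2,\,1/(16g^2)\}\rceil$, and let $E_u$ be the event that $u$ is played at least $n$ times. At most $T/n\le\max\{2,\,d^2r^2(2h)^2\}$ of these events occur together. So
$$\frac1K\sum_u\bar{\mathbb Q}(E_u)\le d^2e^{-26(d-1)}\le e^{-12d}.$$
By Fano's inequality,
$$\frac1K\sum_u\mathbb Q_u(E_u)\le\frac{2d+\log2}{12d}\le\frac14 .$$

**The step is rarely found.** Consider the environment that adds $b$ to the means under $\mathbb Q_u$ only on the first $n$ plays of $u$. It gives $E_u$ the same probability as $\mathbb P_u$ does. By (6), the divergence of $\mathbb Q_u$ from it is at most $\frac43ng^2\le\frac18$. Pinsker's inequality yields $\mathbb P_u(E_u)\le\mathbb Q_u(E_u)+\frac14$.

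Hence some $u$ has $\mathbb P_u(E_u)\le\frac12$. Outside $E_u$, at least $T/2$ plays are suboptimal, so $\mathbb E\,PR(T)\ge TRg/4$. ∎

### 4.4 Proof of Theorem 4

Each of $n=m-1$ objectives receives its own group of arms, made of *incumbents* and *challengers*. The incumbents are Pareto optimal unless a small change in that objective lifts one challenger over a step of the link. The last objective makes different groups incomparable.

Let $d'=d-1$ for part (a) and $d'=d-2$ for part (b). Take $T$ large enough that $r=L/\kappa$, and put
$$q=\min\{1,n/r^2\},\qquad h=2^{-11}q^{\frac2{d'+4}},\qquad\rho=\frac R{40\kappa\sqrt T}.$$
The constants in $O(\rho)$ and $O(\rho^2)$ below do not depend on $T$. All comparisons are for sufficiently large $T$, that is, for small $\rho$.

**Coefficients.** Write arms as $(w,z)\in\mathbb R^{d-1}\times\mathbb R$. Let $\epsilon=1/(100n)$. For $i\in[n]$, let $s_i=\epsilon i/n$ and $z_i=\frac14+\frac i{4n}$, and define in $\mathbb R^{d-1}$
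$$\alpha_i=(s_i^2,-2s_i,0,\dots,0),\qquad v_i=(1,s_i,0,\dots,0),\qquad\alpha_m=(\epsilon,0,\dots,0).$$
For $j\in[n]\setminus\{i\}$,
$$(\alpha_j-\alpha_i)^\top v_i=(s_i-s_j)^2>0,\qquad(\alpha_m+\alpha_i)^\top v_i=\epsilon-s_i^2>0.\tag{7}$$

The *plain* coefficients are $\theta_i^0=\frac D2(\alpha_i,1)$ for $i\le n$, and $\theta_m^0=\frac D2(\alpha_m,-1)$. Define
$$X_i(w,\xi)=\big(w,\ z_i-\alpha_i^\top w+2\xi/D\big).$$
For $j\le n$, the indices of this point are
$$\theta_j^{0\top}X_i(w,\xi)=\tfrac D2\big(z_i+(\alpha_j-\alpha_i)^\top w\big)+\xi,\qquad\theta_m^{0\top}X_i(w,\xi)=\tfrac D2\big(-z_i+(\alpha_m+\alpha_i)^\top w\big)-\xi.\tag{8}$$

**Arms.** Let $F_i=\mathbb R^{d-1}$ in part (a), and $F_i=\mathrm{span}(v_i,e_3,\dots,e_{d-1})$ in part (b). It has dimension $d'$. In the open ball of $F_i$ with center $v_i/4$ and radius $1/32$, choose a set $\mathcal W_i$ of $K$ points at mutual distances greater than $\sqrt{2h}$. By a volume bound, we can take
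$$K\ge(2^{11}h)^{-d'/2}=q^{-d'/(d'+4)},\qquad\text{so that}\qquad nK\ge r^2h^2.$$

By (7), we may move the points slightly so that the values $(\alpha_m+\alpha_i)^\top w$ are distinct on $\mathcal W_i$. Let $o_i:\mathcal W_i\to[0,h]$ be strictly decreasing in this value. For each $w\in\mathcal W_i$, group $i$ contains
$$\text{the challenger }X_i\big(w,\,-\rho(1+\tfrac12\|w\|^2)\big)\quad\text{and the incumbent }X_i\big(w-\tfrac12v_i,\,-\rho(1-o_i(w))\big).$$
There are $2nK$ arms. Their first components have norm at most $0.3$, and all of them lie in the unit ball.

**Links.** Let $\mu_m(z)=\kappa z$, and let $\mu_i(z)=\kappa z+\psi(z-Dz_i/2)$ for $i\le n$. Here $\psi$ is continuously differentiable, has slope in $[0,L-\kappa]$, vanishes below $-\frac34\rho h$, and equals $b=(L-\kappa)\rho h/4$ above $-\frac14\rho h$. All means lie in $[-R/2,R/2]$. Given the arm, the objectives are independent.

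**Perturbations.** Each objective $i\le n$ is either plain or *perturbed at* some $w_*\in\mathcal W_i$. In the latter case,
$$\theta_i=\theta_i^0+u,\qquad u=\rho(w_*+\gamma\alpha_i,\ \gamma),\qquad\gamma=(1-\tfrac12\|w_*\|^2)/z_i .$$
Then $\|u\|\le5\rho$, so $\theta_i\in\mathcal B_D$. For $\xi=O(\rho)$,
$$u^\top X_i(w,\xi)=\rho\big(1+w_*^\top w-\tfrac12\|w_*\|^2\big)+O(\rho^2).\tag{9}$$
Objective $m$ is always plain. The next lemma describes the resulting Pareto order.

**Lemma 5.** Fix $i\le n$. The following hold whatever the states of the other objectives.

1. If objective $i$ is plain, all incumbents of group $i$ are Pareto optimal.
2. Perturbing objective $i$ at $w_*$ changes its mean at $x$ by $\kappa u^\top x$, plus $b$ if $x$ is the challenger of $w_*$ in group $i$.
3. After this perturbation, the incumbent of $w_*$ has gap at least $L\rho h/4$. In part (b), so does every incumbent of group $i$.

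*Proof.* In (8), the terms containing $w$ inside the parentheses are at most $2\epsilon$ in absolute value. Distinct heights $z_i$ differ by at least $25\epsilon$. Hence objectives $1$ and $m$ order different groups in opposite ways. Also, no arm outside group $i$ comes near the step of $\mu_i$.

Suppose objective $i$ is plain. In this objective, every incumbent of group $i$ is strictly above every challenger of the group. Two incumbents of the group are ordered in opposite ways by objectives $i$ and $m$, by the choice of $o_i$. This proves the first claim.

Measure the indices of objective $i$ relative to $Dz_i/2$. In the plain state, all indices in group $i$ are at most $-\rho h$. After the perturbation, (9) shows that the challenger of $w$ has index
$$-\tfrac\rho2\|w-w_*\|^2+O(\rho^2).$$
This is $O(\rho^2)$ for $w=w_*$, and at most $-\rho h+O(\rho^2)$ otherwise.

For $w\in\mathcal W_i$, we have $w_*^\top(w-\frac12v_i)\le0$ and $\frac12\|w_*\|^2\ge2h$. So each incumbent also has index at most $-\rho h+O(\rho^2)$. Only the challenger of $w_*$ crosses the step, which proves the second claim.

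In objective $i$, this challenger exceeds each incumbent of the group by at least $b+\kappa\rho h/2\ge L\rho h/4$. Its first component exceeds that of the incumbent of $w$ by $w_*-w+\frac12v_i$. If $w=w_*$, or in part (b), this vector is $\lambda v_i$ with $\lambda\ge7/16$, plus a vector orthogonal to every $\alpha_j$.

By (7) and (8), the challenger's advantage in each other objective is then bounded below by a positive number independent of $T$. That number exceeds $L\rho h/4$ for large $T$, which proves the third claim. ∎

**Indistinguishability.** Independently for each $i\le n$, make objective $i$ plain with probability $\frac12$, and otherwise perturb it at a uniform point of $\mathcal W_i$. Let $n_i$ be the number of plays of group $i$. Since $\sum_in_i=T$,
$$\sum_i\mathbb E[n_i\mid i\text{ plain}]\le2T.$$

Compare an instance in which $i$ is plain with the one obtained by perturbing $i$ at $w_*$. Average over $i$, $w_*$ and the states of the other objectives. By (6) and Lemma 5, the average divergence of the first law from the second is at most
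$$\frac83\Big(\frac{25\kappa^2\rho^2T}{R^2}+\frac{2T}{nK}\cdot\frac{b^2}{R^2}\Big)\le\frac83\Big(\frac1{64}+\frac{2r^2h^2}{160^2\,nK}\Big)\le\frac18 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac14$.

Let $E_i$ be the event that all incumbents of group $i$ belong to $\mathcal O_t$ for all $t\le T$. Front preservation gives $\Pr(E_i)\ge\frac34$ whenever $i$ is plain. Consequently,
$$\frac1n\sum_i\Pr(E_i\mid i\text{ perturbed})\ge\frac12.\tag{10}$$

For part (a), (10) yields an instance in which some $i$ is perturbed and $\Pr(E_i)\ge\frac12$. On this instance, $\mathbb E\,FR(T)\ge TL\rho h/8$.

For part (b), whenever the incumbents of group $i$ lie in $\mathcal O_t$, a fair learner plays one of them with probability at least $K/(4nK)$. By (10), the expected Pareto regret under the prior is at least
$$\sum_i\frac12\Pr(E_i\mid i\text{ perturbed})\cdot\frac T{4n}\cdot\frac{L\rho h}4\ge\frac{TL\rho h}{64}.$$

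Finally, $TL\rho h=rhR\sqrt T/40$ and $n\ge m/2$, which gives both claims. ∎

### 4.5 Proof of Theorem 5

We verify the hypothesis of Lemma 2 one objective at a time. Fix $i$ and drop it from the notation. Divide rewards by $2R$ and multiply coefficients by $2R/\tau$. In these units, $\tau=1$ and $|y|\le\frac12$, and $D$ and $\kappa$ denote the rescaled constants.

The variance is now $\mu'\le\frac14$, and the third central moment is $\mu''$. Hence $|\mu''|\le\mu'$, and
$$\mu'(z')\le e^{|z-z'|}\mu'(z).\tag{11}$$

**Hellinger bounds.** For $a<b$, we have $H^2(P_a,P_b)=2(1-e^{-Q})\ge\min\{1,Q\}$, where
$$Q=\frac{g(a)+g(b)}2-g\Big(\frac{a+b}2\Big)=\frac12\int_a^b\mu'(z)\min\{z-a,\,b-z\}\,dz .$$
For $a,b\in[-D,D]$ in either order, this gives
$$H^2\ge\tfrac18e^{-\ell}\mu'(a)(a-b)^2\quad\text{if }|a-b|\le\ell,\tag{12}$$
$$H^2\ge\tfrac1{24}|\mu(a)-\mu(b)|\quad\text{if }|a-b|\ge1,\tag{13}$$
$$H^2\ge(a-b)^2/(8/\kappa+4D^2).\tag{14}$$
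Inequality (12) follows from (11), since its right side is at most one. Inequality (14) follows from $\mu'\ge\kappa$.

For (13), take $a<b$ and let $I$ be the integral of $\mu'$ over $[a+\frac13,b-\frac13]$. Then $Q\ge I/6$, while (11) gives $\mu(b)-\mu(a)\le(1+2e^{1/3})I\le4I$. Also $\mu(b)-\mu(a)\le1$.

**Width around a reference point.** Fix $p$ and $\eta$, assume $V$ is nonempty, and choose $\theta_0\in V$. Write $z_0=\theta_0^\top x$, and let $\bar v=\max_{x\in\mathcal A_k}\mu'(z_0)$. Define
$$\omega(x)=\max_{\theta\in V}|\theta^\top x-z_0|,\qquad W_0(x)=\max_{\theta\in V}|\mu(\theta^\top x)-\mu(z_0)|.$$
The triangle inequality gives $\mathbb E_pH^2(P_{\theta^\top x},P_{z_0})\le4\eta$ for every $\theta\in V$.

Let $\Sigma=\mathbb E_p[\mathbf 1\{\omega\le\ell\}\mu'(z_0)xx^\top]$. By (12), $(\theta-\theta_0)^\top\Sigma(\theta-\theta_0)\le32e^\ell\eta$ on $V$. The Cauchy–Schwarz inequality and $\mathrm{tr}(\Sigma^+\Sigma)\le d$ yield
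$$\mathbb E_p[\mu'(z_0)\,\omega^2;\ \omega\le\ell]\le32e^\ell d\eta.\tag{15}$$
We consider three ranges of $\omega$.

*Range $\omega\le1$.* Here $W_0\le e\mu'(z_0)\omega$, so $\mathbb E_p[W_0^2;\,\omega\le1]\le32e^3\bar vd\eta$.

*Range $1<\omega\le d+1$.* Here $W_0\le e^{d+1}\mu'(z_0)\omega^2$. By (15), this range contributes at most $32e^{2d+2}d\eta$ to $\mathbb E_pW_0$.

*Range $\omega>d+1$.* Apply Lemma 3 to $V/D$ with $h=\min\{1,d/D\}$. This gives $N\subseteq V$ with $|N|\le(36^2(1+D/d))^{(d-1)/2}$, which approximates both extreme indices of every arm within $d$. We claim that some $\theta'\in N$ has index $b=\theta'^\top x$ with
$$|b-z_0|\ge1\qquad\text{and}\qquad W_0(x)\le2e^{d+1}|\mu(b)-\mu(z_0)|.$$

Let $z$ be an index attaining $W_0(x)$. If $|z-z_0|\le d+1$, then $W_0\le e^{d+1}\mu'(z_0)$. Some $b$ has $|b-z_0|\ge\omega-d>1$, and (11) gives $|\mu(b)-\mu(z_0)|\ge\mu'(z_0)/2$.

If $z>z_0+d+1$, choose $b\ge z-d$. Then $\mu(z)-\mu(b)\le e^d\mu'(b)$ and $\mu(b)-\mu(z_0)\ge\mu'(b)/2$. The case $z<z_0-d-1$ is symmetric, which proves the claim.

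By (13), the third range contributes at most $192e^{d+1}|N|\eta$ to $\mathbb E_pW_0$. Alternatively, the argument for (15), applied to (14), gives
$$\mathbb E_p[W_0;\,\omega>1]\le\mathbb E_p\omega^2\le4d\eta(8/\kappa+4D^2).$$
Taking the better estimate, $\mathbb E_p[W_0;\,\omega>1]\le C\Lambda\eta$.

**Distance from the prediction.** For densities $f,f'$, use the identity
$$f'-f=2\sqrt f(\sqrt{f'}-\sqrt f)+(\sqrt{f'}-\sqrt f)^2.$$
Take $f=f_{z_0}$, integrate against $y-\mu(z_0)$, and average $f'$ over the posterior. This gives
$$|\hat\mu_x-\mu(z_0)|\le2\sqrt{\bar vJ(\theta_0,x)}+J(\theta_0,x).$$

**Conclusion.** Return to the original units, and let $\bar v_i$ be the corresponding variance bound for objective $i$. Markov's inequality and a union bound over the objectives give
$$p(W_{p,\eta}\ge\lambda)\le C\eta\Big(\frac{d\sum_i\bar v_i}{\lambda^2}+\frac{mR(1+\Lambda)}\lambda\Big).$$

By $|\mu''|\le\mu'$ in the rescaled units, the variance is a $2R$-Lipschitz function of the mean in the original ones. By (2), and by the gap bound of Theorem 1 when $m=1$, we have $\sum_i\bar v_i\le\sigma^2+24mR\varepsilon_k$.

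Since $\lambda_j\ge\varepsilon_k/2$, Lemma 2 applies with $1/\eta_j=C\big(d\sigma^2/\lambda_j^2+mR(d+\Lambda)/\lambda_j\big)$. Hence we may take
$$B_k=C\Big(\frac{d\sigma^2}{\varepsilon_k^2}+\frac{(k+3)\,mR(d+\Lambda)}{\varepsilon_k}\Big).$$
Use (3) with $\varepsilon_*=\max\{\sqrt{d\beta\sigma^2/T},\,R/T\}$. At most $\log_2T$ phases enter the sum, and the theorem follows. ∎

## 5 Conclusion and Future Work

We have sharpened the Pareto regret bound for multi-objective generalized linear bandits while guaranteeing that, with high probability, no optimal arm is discarded. For $d\ge3$, $0<\kappa D\le R/4$ and large $T$, the resulting front regret is minimax optimal up to logarithms, jointly in $d$, $m$, $T$ and $L/\kappa$.

Three questions remain open. For the ordinary Pareto regret of fair learners, our bounds leave a gap between the exponents $2/(d+2)$ and $2/(d+3)$. We have not determined the dependence on $m$ when $d=2$ or $\kappa=0$. Finally, we do not know whether these rates can be attained with the low per-round cost of MOGLB-UCB.
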